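\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\Csem}{C_{\mathrm{sem}}}
\newcommand{\id}{\mathrm{id}}

\title{A Single-Letter Criterion for Positive Secrecy Capacity\\
of Classical-Quantum Wiretap Channels\\ with Complete Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a classical-quantum wiretap channel has positive semantic secrecy capacity, assuming that the channel to the eavesdropper is complete. In finite dimension this means that her output states span an algebra of all block-diagonal matrices. Gaussian channels that modulate all her quadratures are complete as well. The receiver's channel is arbitrary, and both outputs may be infinite-dimensional. A single-letter inequality assigns to the wiretap channel a closed subinterval of $[0,1]$, and the capacity is positive exactly when this interval is empty. Otherwise the eavesdropper can guess the message of any code with at least the square of the receiver's success probability. A product of such channels has zero capacity exactly when their intervals have a common point, and every interval occurs. No fixed number of terms of the multi-letter formula decides positivity, even for four input letters, a classical receiver and a qubit eavesdropper.
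\end{abstract}

\section{Introduction}

A wiretap channel connects a sender to two parties: an intended receiver who should learn the message, and an eavesdropper who should not. The model is due to Wyner~\cite{Wyn}. We study its classical-quantum version, in which a letter $x$ gives the state $W(x)$ to the receiver and the state $V(x)$ to the eavesdropper. Our question is for which pairs $(W,V)$ secret communication is possible at all.

The strong secrecy capacity is given by a multi-letter formula~\cite{De,CWY}. Boche, Cai, Deppe, Ferrara and Wiese~\cite{BCDFW} prove the same formula for semantic security~\cite{BTV}, which requires secrecy for every message distribution. They also propose modular codes that turn an information advantage of the receiver into secrecy. The formula does not tell us whether such an advantage exists, because it contains a supremum over all blocklengths and all preprocessing channels.

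For classical channels the answer has long been known. The capacity vanishes exactly when $V$ is less noisy than $W$~\cite{KM,CK}, and this amounts to a single-letter comparison of $\chi^2$-divergences~\cite{vD,MP}. With quantum outputs the comparison has to be made at every blocklength~\cite{Wat}. The first term of the formula can vanish while a later one is positive, even if only one output is quantum~\cite{SRS,TBR}.

Several sufficient conditions for zero capacity are known. It is enough that the eavesdropper can simulate the receiver's state or its transpose (see~\cite{BDHM}), or that her channel is completely less noisy~\cite{HRS}. Zhu and Wang~\cite{ZW1} showed that it suffices for her to have unbiased estimators of the receiver's observables with no larger variance, also in the presence of a reference system. Hirche~\cite{Hir} derived a reliability--secrecy bound from a related comparison of estimation errors. On the other hand, two channels of zero private capacity can have positive capacity together~\cite{ZW2,GHE}, even with separable inputs~\cite{Sep}.

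We give a condition that is necessary and sufficient whenever $V$ is \emph{complete} (Section~\ref{sec:model}). For example, a channel into a $d$-dimensional system is complete if its outputs span all $d\times d$ matrices. This holds for an open dense set of channels as soon as there are $d^2$ input letters.

In finite dimension our result reads as follows. If $V$ is complete, then the semantic secrecy capacity is zero if and only if there are a number $\theta\in[0,1]$ and a linear map $\Lambda$ into the span of the $V(x)$ such that, for all letters $x$ and all operators $F$ of the receiver,
\begin{equation}\label{eq:intro}
\begin{aligned}
\tr\bigl[V(x)\,\Lambda F\bigr]&=\tr\bigl[W(x)F\bigr],\\
\tr\bigl[V(x)(\Lambda F)^*(\Lambda F)\bigr]&\le\tr\bigl[F^*W(x)^{\theta}F\,W(x)^{1-\theta}\bigr].
\end{aligned}
\end{equation}
The first line has at most one solution $\Lambda$. Thus one only has to test one matrix inequality per letter, in the single unknown $\theta$. For $\theta=0$, \eqref{eq:intro} is the condition of~\cite{ZW1} for classical inputs, and $\theta=1$ is its transposed version. The values in between cannot be omitted.

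Section~\ref{sec:main} proves the criterion in arbitrary dimension. It also shows that, for complete $V$, zero capacity has a strong meaning: the eavesdropper can decode every code that the receiver decodes reliably.

Section~\ref{sec:consequences} contains the consequences for complete eavesdroppers. The admissible $\theta$ form an interval, and two channels of zero capacity superactivate exactly when their intervals are disjoint. If several channels have positive capacity together, then at most two of them are needed. There is a continuum of channels of zero capacity any two of which superactivate. We also show that the blocklength needed to detect positive capacity is unbounded for fixed alphabets. For the quantum capacity, a result of this kind with growing dimension was proved in~\cite{Cub}. Finally we apply the criterion to classical-quantum Gaussian channels, which~\cite{BCDFW} names as a direction for further work.

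Moreover, the implication from the failure of our criterion to positive capacity holds for every classical-quantum wiretap channel, if the criterion is written as in Definition~\ref{def:theta}. The other implication needs completeness (Remark~\ref{rem:incomplete}). We obtain the value of a positive capacity only in a special case (Corollary~\ref{cor:formula}), and we do not treat entangled inputs.

\section{Basic Notations and Definitions}

All Hilbert spaces are separable. We write $\B(H)$ for the bounded operators and $\mathcal S(H)$ for the density operators on $H$. Logarithms are to base $2$, $\exp$ is the natural exponential function, and $h$ is the binary entropy.

An alphabet $\X$ is a separable metric space, for example a finite set. A \textbf{classical-quantum channel} is a map $V:\X\to\mathcal S(H)$ that is continuous in trace norm. For a finite complex measure $\mu$ on $\X$ we put $\mu V\coloneqq\int V(x)\,\mu(dx)$. For a finitely supported distribution $P$, the Holevo information is
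\[
\chi(P;V)\coloneqq\sum_xP(x)D(V(x)\|PV),
\]
where $D$ is the quantum relative entropy.

Let $\rho\in\mathcal S(H)$ have eigenvalues $\lambda_i$, and write operators as matrices in an eigenbasis of $\rho$. For $\theta\in[0,1]$ and $F\in\B(H)$ define
\begin{equation}\label{eq:q}
q_\theta(\rho;F)\coloneqq\tr\bigl(F^*\rho^\theta F\rho^{1-\theta}\bigr)
=\sum_{i,j}\lambda_i^\theta\lambda_j^{1-\theta}|F_{ij}|^2,
\end{equation}
with the convention $0^0=1$. This is a positive semidefinite quadratic form in $F$. The form $q_0(\rho;F)=\tr(\rho F^*F)$ is linear in $\rho$. The weighted inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
q_\theta(\rho;F)\le\tr(\rho F^2)\qquad\text{if }F=F^*.
\end{equation}
On the algebraic tensor product, $q_\theta(\rho\otimes\rho';\cdot)$ is the tensor product of the forms $q_\theta(\rho;\cdot)$ and $q_\theta(\rho';\cdot)$. Recall that tensor products preserve inequalities between positive semidefinite forms.

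As a function of $\rho$, $q_\theta(\rho;F)$ is concave by Lieb's theorem~\cite{Lieb}. It is continuous in trace norm, by H\"older's inequality and the bound $\|\rho^s-\rho'^s\|_{1/s}\le\|\rho-\rho'\|_1^s$ for $0<s\le1$~\cite{Ando}.

A \textbf{test} is a pair $(P,\varphi)$ of a probability measure $P$ and a bounded measurable function $\varphi:\X\to\mathbb C$. If $0\le\varphi\le1$, then $0\le(\varphi P)V\le PV$. By linearity, every test therefore determines a unique bounded operator $A=A^V(P,\varphi)$ on the support of $PV$ such that
\[
(\varphi P)V=(PV)^{1/2}A\,(PV)^{1/2}.
\]
We extend $A$ by zero. The map $\varphi\mapsto A^V(P,\varphi)$ is the pretty good measurement of the ensemble. Define
\begin{equation}\label{eq:J}
J^V_\theta(P,\varphi)\coloneqq q_\theta\bigl(PV;A^V(P,\varphi)\bigr).
\end{equation}
In finite dimension this equals $\tr(\Delta^*\rho^{\theta-1}\Delta\rho^{-\theta})$, where $\rho=PV$, $\Delta=(\varphi P)V$, and inverses are taken on the support.

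The quantity $J_\theta^V$ is continuous and log-convex in $\theta\in[0,1]$, and it is multiplicative for products of tests. By the Cauchy--Schwarz inequality in \eqref{eq:q}, it is the smallest constant for which
\begin{equation}\label{eq:dual}
\bigl|\tr[(\varphi P)V\,F]\bigr|^2\le J_\theta^V(P,\varphi)\;q_\theta(PV;F)
\qquad\text{for all }F\in\B(H).
\end{equation}

\section{Semantic Security and Complete Channels}\label{sec:model}

A \textbf{classical-quantum wiretap channel} is a pair $(W,V)$ of channels $W:\X\to\mathcal S(H)$ and $V:\X\to\mathcal S(H')$. The first leads to the receiver and the second to the eavesdropper.

\subsection{Codes and Capacities}

\begin{definition}[Code, error, leakage]
A code of length $n$ with finite message set $\mathcal M$ consists of probability measures $E_m$ on $\X^n$ and operators $D_m\ge0$ on $H^{\otimes n}$ with $\sum_mD_m\le\id$. Its \textbf{error} is $\max_m(1-\tr[E_mW^{\otimes n}D_m])$. Its \textbf{leakage} is $\sup_p\chi(p;EV^{\otimes n})$, where $p$ ranges over the distributions on $\mathcal M$ and $EV^{\otimes n}$ is the channel $m\mapsto E_mV^{\otimes n}$.
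\end{definition}

\begin{definition}[Semantic secrecy capacity]
The capacity $\Csem(W,V)$ is the supremum of all $R$ such that, for every $\epsilon>0$ and all large $n$, some code of length $n$ has $\log|\mathcal M|\ge n(R-\epsilon)$ and has error and leakage below $\epsilon$.
\end{definition}

For a channel $U$ on $\mathcal M$, we denote the optimal probability of guessing the input by
\[
g(p;U)\coloneqq\sup_{\{D_m\}}\sum_mp(m)\tr[U(m)D_m].
\]

We use the coding theorem only in finite dimension.

\begin{theorem}[{\cite{De,CWY}, \cite[Theorem 4.1]{BCDFW}}]\label{thm:coding}
If $\X$ is finite and $H,H'$ are finite-dimensional, then $\Csem(W,V)=\sup_n\frac1nC^{(n)}(W,V)$, where
\[
C^{(n)}(W,V)\coloneqq\max_{\mathcal M,p,E}\bigl(\chi(p;EW^{\otimes n})-\chi(p;EV^{\otimes n})\bigr).
\]
This is also the strong secrecy capacity.
\end{theorem}

\subsection{Complete Channels}

In statistics, a family of distributions is called complete if unbiased estimators are unique~\cite{LS}. We use the following quantum version. A \textbf{block algebra} $\mathcal N$ consists of all bounded operators that are block-diagonal with respect to a fixed decomposition $H'=\bigoplus_kH'_k$. A single block gives $\B(H')$, and one-dimensional blocks give a classical system.

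\begin{definition}[Complete channel]\label{def:complete}
The channel $V$ is \textbf{complete} if there are a block algebra $\mathcal N$ containing all $V(x)$ and a probability measure $\pi$ of full support on $\X$ with the following two properties.
\begin{enumerate}
\item The state $\omega\coloneqq\pi V$ has trivial kernel.
\item If $T\in\mathcal N$ is of trace class and $\tr[TA^V(\pi,\varphi)]=0$ for all bounded $\varphi$, then $T=0$.
\end{enumerate}
\end{definition}

If $H'$ is finite-dimensional, the operators $(\varphi\pi)V$ span the same space as the $V(x)$. Completeness then says exactly that
\[
\operatorname{span}\{V(x):x\in\X\}=\mathcal N .
\]
Infinite-dimensional examples are given in Lemma~\ref{lem:gauss}.

\subsection{Quantum Channels}

A pair of finite-dimensional quantum channels, used with mixtures of product inputs, is a classical-quantum wiretap channel whose alphabet is the set of input states. The eavesdropper's channel is complete if it is surjective as a linear map.

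If she holds the whole environment of a channel with linearly independent Kraus operators $K_i$, surjectivity means that the products $K_i^*K_j$ are linearly independent. This is Choi's condition for an extreme point of the set of channels~\cite{Choi}. Hence our criterion decides, for every extreme channel, whether unentangled inputs allow a positive secrecy rate.

\section{Positivity of the Semantic Secrecy Capacity}\label{sec:main}

\begin{definition}\label{def:theta}
For a classical-quantum wiretap channel $(W,V)$ let
\[
\Theta(W,V)\coloneqq\bigl\{\theta\in[0,1]:\ J^W_\theta(P,\varphi)\le J^V_0(P,\varphi)\text{ for all tests }(P,\varphi)\text{ on }\X\bigr\}.
\]
\end{definition}

Only one use of the channel enters this definition. By convexity in $\theta$, each test restricts $\theta$ to a closed interval. Hence $\Theta(W,V)$ is a closed interval, possibly empty.

\subsection{Achievability}

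The functions $\varphi$ are allowed to be complex, and this is essential. The sender will use the real or imaginary part of a tensor power of $\varphi$ to perturb her input distribution. The eavesdropper's information is then controlled by $J_0^V$. The receiver's information is governed by the minimum of $J_\theta^W$ over $\theta$, as in the Chernoff bound.

\begin{lemma}\label{lem:direct}
Let $(W,V)$ be any classical-quantum wiretap channel. If $\Theta(W,V)$ is empty, then $\Csem(W,V)>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: one test that excludes every $\theta$.}
A family of compact intervals with empty intersection has an empty member or two disjoint members. So there are tests $t_1,t_2$, possibly equal, with
\[
\max_{k=1,2}\bigl(J^W_\theta(t_k)-J^V_0(t_k)\bigr)>0\qquad\text{for all }\theta\in[0,1].
\]
If $J^W_\theta(t_k)$ vanishes for one $\theta$, it vanishes for all $\theta$, and we replace $t_k$ by the other test. By compactness we can choose $c_k>J_0^V(t_k)$ such that the continuous convex functions $f_k(\theta)=\log(J_\theta^W(t_k)/c_k)$ satisfy $\max(f_1,f_2)>0$ on $[0,1]$.

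By the minimax theorem, some convex combination of $f_1$ and $f_2$ is positive on all of $[0,1]$. We may take its weights to be rational, say $n_1/l$ and $n_2/l$. The product of $n_1$ copies of $t_1$ and $n_2$ copies of $t_2$ is then a test on $\X^l$ that excludes every $\theta$.

From now on we regard $l$ channel uses as one, and we call this test $(P,\varphi)$. After rescaling $\varphi$, we have $|\varphi|\le1$ and numbers $0<b<a<1$ with
\begin{equation}\label{eq:ab}
J_0^V(P,\varphi)\le b<a\le J_\theta^W(P,\varphi)\qquad\text{for all }\theta\in[0,1].
\end{equation}

\emph{Step 2: encoding one bit.}
Let $P_N=P^{\otimes N}$ and $\varphi_N=\varphi^{\otimes N}$. Put $\beta=P_NW^{\otimes N}$ and $\rho=P_NV^{\otimes N}$. Let $\lambda_i$ be the eigenvalues of $\beta$, and use a product eigenbasis. For bounded $\psi$ on $\X^N$ define a seminorm by
\[
[\psi]^2\coloneqq\sum_{i,j}\min(\lambda_i,\lambda_j)\,\bigl|A^{W^{\otimes N}}(P_N,\psi)_{ij}\bigr|^2 .
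\]
It satisfies $[1]=1$.

Let $\nu_i$ be the eigenvalues of $PW$, and let $A=A^W(P,\varphi)$. We apply Lemma~\ref{lem:chernoff} to the numbers $u_{ij}=\nu_j|A_{ij}|^2$ and $w_{ij}=\nu_i|A_{ij}|^2$, indexed by the pairs with $A_{ij}\ne0$. This passage to pairs of eigenvalues is modelled on~\cite{NS}. Since $\sum u_{ij}^{1-\theta}w_{ij}^\theta=J_\theta^W(P,\varphi)$, we obtain
\[
[\varphi_N]^2\ge a^N2^{-o(N)}.
\]

Let $\psi_0$ be the real or the imaginary part of $\varphi_N$, chosen so that $[\psi_0]\ge[\varphi_N]/2$. By \eqref{eq:dual} and \eqref{eq:ab}, every bounded Hermitian $G$ satisfies
\begin{equation}\label{eq:eve0}
\bigl|\tr[(\psi_0P_N)V^{\otimes N}G]\bigr|
\le\bigl|\tr[(\varphi_NP_N)V^{\otimes N}G]\bigr|
\le b^{N/2}\sqrt{\tr(\rho G^2)} .
\end{equation}
For $G=\id$ this shows that $c=\int\psi_0\,dP_N$ has modulus at most $b^{N/2}$.

Put $\psi=(\psi_0-c)/2$. Then $|\psi|\le1$ and $\int\psi\,dP_N=0$, so
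\[
E_\pm\coloneqq(1\pm\psi)P_N
\]
are probability measures. The triangle inequality, $b<a$ and \eqref{eq:eve0} give
\begin{gather}
[\psi]^2\ge a^N2^{-o(N)},\label{eq:bob}\\
\bigl|\tr[(\psi P_N)V^{\otimes N}G]\bigr|^2\le b^N\tr(\rho G^2)\qquad\text{for }G=G^*.\label{eq:eve}
\end{gather}

\emph{Step 3: the receiver.}
Let $A'=A^{W^{\otimes N}}(P_N,\psi)$, which is Hermitian. Take a finite set $I$ of indices with $\lambda_i>0$. Define $F_{ij}=2\sqrt{\lambda_i\lambda_j}\,A'_{ij}/(\lambda_i+\lambda_j)$ for $i,j\in I$, and $F_{ij}=0$ otherwise. If $I$ is large enough, then
\[
s\coloneqq\tr[(\psi P_N)W^{\otimes N}F]=\tr(\beta F^2)
=\sum_{i,j\in I}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}|A'_{ij}|^2\ge\frac12[\psi]^2 .
\]
The receiver measures $F$, which has finitely many eigenvalues $y$. Under $E_\pm$ the outcome has a distribution of the form $r(y)(1\pm v(y))$. We have $\sum_yr(y)v(y)y=\sum_yr(y)y^2=s$, so Cauchy--Schwarz gives $\sum_yr(y)v(y)^2\ge s$. The mutual information between a uniform sign and the outcome is therefore
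\begin{equation}\label{eq:bobinfo}
\sum_yr(y)\Bigl(1-h\Bigl(\frac{1+v(y)}2\Bigr)\Bigr)\ge\frac12\sum_yr(y)v(y)^2\ge a^N2^{-o(N)},
\end{equation}
where we used \eqref{eq:bob}.

\emph{Step 4: the eavesdropper.}
Let $\rho_\pm=E_\pm V^{\otimes N}$. Consider a projective measurement $\{\Pi_z\}$ with finitely many outcomes, and write its outcome distributions as $r'(z)(1\pm v'(z))$. Inserting $G=\sum_zv'(z)\Pi_z$ into \eqref{eq:eve} gives $\sum_zr'(z)v'(z)^2\le b^N$. Hence the Bhattacharyya coefficient of the two distributions is
\[
\sum_zr'(z)\sqrt{1-v'(z)^2}\ge1-b^N .
\]
The infimum of this coefficient over all such measurements is the fidelity $\|\sqrt{\rho_+}\sqrt{\rho_-}\|_1$~\cite{AR,FC}. By Uhlmann's theorem~\cite{Uhl}, $\rho_+$ and $\rho_-$ have purifications with overlap at least $1-b^N$.

As in~\cite{RFZ}, we hand these purifications to the eavesdropper. She then has a qubit channel whose Holevo information for a uniform sign is at most $h(b^N/2)=O(Nb^N)$. For large $N$ this is smaller than the receiver's information in \eqref{eq:bobinfo}.

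We have built a finite-dimensional wiretap channel with inputs $\pm$ that has positive capacity by Theorem~\ref{thm:coding}. Each of its codes gives a code for $(W,V)$ with the same error. By data processing, the leakage does not increase.
\end{proof}

\subsection{Unbiased Estimators}

Let $V$ be complete, with $\mathcal N$, $\pi$ and $\omega$ as in Definition~\ref{def:complete}. In infinite dimension the eavesdropper's estimators can be unbounded, so we first fix a space for them.

Choose an eigenbasis of $\omega$ adapted to the blocks, with eigenvalues $\omega_j$. Let $\mathcal G$ be the Hilbert space of block-diagonal matrices $G$ with
\[
q_0(\omega;G)=\sum_{i,j}\omega_j|G_{ij}|^2<\infty .
\]
The finite corners of $G$ converge to $G$, so $\mathcal N$ is dense in $\mathcal G$. In finite dimension $\mathcal G=\mathcal N$.

For $G\in\mathcal G$ the matrix $G\omega^{1/2}$ is Hilbert--Schmidt, so $\omega^{1/2}G\omega^{1/2}$ is of trace class. Expectations extend continuously to $\mathcal G$ by
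\[
\tr[(\varphi\pi)V\,G]\coloneqq\tr\bigl[A^V(\pi,\varphi)\,\omega^{1/2}G\omega^{1/2}\bigr].
\]

Let $\mathcal P$ be the set of probability measures $P$ with $c^{-1}\pi\le P\le c\pi$ for some $c$. For $P\in\mathcal P$, the form $q_0(PV;\cdot)$ extends to $\mathcal G$ and defines an equivalent Hilbert norm there. Every pair $(W(x),V(x))$ is a trace-norm limit of pairs $(PW,PV)$ with $P\in\mathcal P$. To see this, condition $\pi$ on a small ball around $x$ and mix in a small multiple of $\pi$.

\begin{lemma}\label{lem:estimator}
Let $V$ be complete and $\theta\in\Theta(W,V)$. For every $F\in\B(H)$ there is a unique $\Lambda F\in\mathcal G$ with
\begin{equation}\label{eq:unbiased}
\tr[(\varphi\pi)V\,\Lambda F]=\tr[(\varphi\pi)W\,F]\qquad\text{for all bounded }\varphi .
\end{equation}
The map $\Lambda$ is linear, $\Lambda(F^*)=(\Lambda F)^*$, and
\begin{equation}\label{eq:moment}
q_0(PV;\Lambda F)\le q_\theta(PW;F)\qquad\text{for all }P\in\mathcal P .
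\end{equation}
\end{lemma}

\begin{proof}
Fix $P\in\mathcal P$ and give $\mathcal G$ the norm $q_0(PV;\cdot)^{1/2}$. The functional $\ell_\varphi(G)=\tr[(\varphi P)V\,G]$ has squared norm $J_0^V(P,\varphi)$. Indeed, $PV$ and $(\varphi P)V$ are block-diagonal, so the constant in \eqref{eq:dual} is approached by block-diagonal operators. Since $\theta\in\Theta(W,V)$,
\[
\bigl|\tr[(\varphi P)W\,F]\bigr|^2\le J_\theta^W(P,\varphi)\,q_\theta(PW;F)\le\|\ell_\varphi\|^2\,q_\theta(PW;F).
\]
Thus $\ell_\varphi\mapsto\tr[(\varphi P)WF]$ is a well-defined bounded functional on a subspace of the dual of $\mathcal G$. It is given by evaluation at some $G\in\mathcal G$ with $q_0(PV;G)\le q_\theta(PW;F)$. The measures $\varphi P$ and $\varphi\pi$ range over the same set, so $G$ solves \eqref{eq:unbiased}.

By completeness, \eqref{eq:unbiased} determines the trace-class operator $T_F=\omega^{1/2}G\omega^{1/2}$, and hence it determines $G$. So $G$ does not depend on $P$ and is linear in $F$. This proves \eqref{eq:moment}.

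Finally, complex conjugation of \eqref{eq:unbiased} shows that $(T_{F^*})^*$ satisfies the same equations as $T_F$. The two operators are therefore equal, which means that $\Lambda(F^*)=(\Lambda F)^*$.
\end{proof}

\subsection{Converse}

The next lemma follows the estimation approach of~\cite{ZW1,Hir} and ends with the Cauchy--Schwarz argument of Barnum and Knill~\cite{BK}. The additional point is that \eqref{eq:moment} can be multiplied over the channel uses for any common $\theta$. The parameter then drops out by \eqref{eq:amgm}.

\begin{lemma}\label{lem:converse}
Let $V_1,\dots,V_n$ be complete, and suppose that the intervals $\Theta(W_i,V_i)$ contain a common point $\theta$. Put $W=\bigotimes_iW_i$ and $V=\bigotimes_iV_i$. Then every encoder $E$ on the product alphabet and every message distribution $p$ satisfy
\[
g(p;EV)\ge g(p;EW)^2 .
\]
\end{lemma}

\begin{proof}
Both sides are continuous in trace norm. Each pair $(E_mW,E_mV)$ lies in the closed convex hull of the pairs $(W(x^n),V(x^n))$. We may therefore assume that each $E_m$ is a finite mixture of products $P_1\otimes\dots\otimes P_n$ with $P_i\in\mathcal P_i$.

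It also suffices to bound the success probability of decoders $\{D_m\}$ in the algebraic tensor product of the $\B(H_i)$. Indeed, any decoder can be compressed by a product of finite-rank projections with an arbitrarily small loss.

Let $\Lambda_i$ be the maps of Lemma~\ref{lem:estimator}, and put $G_m=(\Lambda_1\otimes\dots\otimes\Lambda_n)D_m$. This is a Hermitian matrix in $\bigotimes_i\mathcal G_i$. For a product $P$ of measures from the $\mathcal P_i$, the tensor products of \eqref{eq:unbiased} and of \eqref{eq:moment}, followed by \eqref{eq:amgm}, give
\begin{gather*}
\tr[PV\,G_m]=\tr[PW\,D_m],\\
q_0(PV;G_m)\le q_\theta(PW;D_m)\le\tr[PW\,D_m^2]\le\tr[PW\,D_m].
\end{gather*}
In both lines the outer terms are linear in $P$, so the relations between them extend to mixtures. With $\rho_m=E_mV$ and $\rho=\sum_mp(m)\rho_m$ we obtain
\begin{equation}\label{eq:Gm}
\tr(\rho_mG_m)=\tr[E_mW\,D_m],\qquad\sum_mq_0(\rho;G_m)\le1 .
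\end{equation}

Write $p(m)\rho_m=\rho^{1/2}A_m\rho^{1/2}$, where $\{A_m\}$ is the pretty good measurement. Its success probability is $\sum_mq_{1/2}(\rho;A_m)$, which is at most $g(p;EV)$. For bounded Hermitian $G'_m$, Cauchy--Schwarz and \eqref{eq:amgm} give
\begin{align*}
\Bigl(\sum_mp(m)\tr(\rho_mG'_m)\Bigr)^2
&\le\Bigl(\sum_mq_{1/2}(\rho;A_m)\Bigr)\Bigl(\sum_mq_{1/2}(\rho;G'_m)\Bigr)\\
&\le g(p;EV)\sum_mq_0(\rho;G'_m).
\end{align*}
Let $G'_m$ run through the finite corners of $G_m$. The states $\rho_m$ are bounded by a multiple of $\bigotimes_i\omega_i$, so the first and the last expression converge. By \eqref{eq:Gm}, the squared success probability of $\{D_m\}$ is at most $g(p;EV)$.
\end{proof}

\subsection{The Criterion}

\begin{theorem}\label{thm:main}
Let $(W,V)$ be a classical-quantum wiretap channel with $V$ complete. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Csem(W,V)=0$.
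\item[(b)] $\Theta(W,V)\neq\emptyset$.
\item[(c)] For every $n$, every encoder $E$ and every message distribution $p$,
\[
g(p;EV^{\otimes n})\ge g(p;EW^{\otimes n})^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:direct} shows that (a) implies (b), and Lemma~\ref{lem:converse} shows that (b) implies (c).

Suppose that (a) fails. Then there are codes with at least two messages whose error and leakage tend to zero. Let $p$ be uniform on two of the messages. The receiver's guessing probability tends to $1$, while the eavesdropper's tends to $1/2$ by Pinsker's inequality. So (c) fails.
\end{proof}

For a complete eavesdropper, the tests in Definition~\ref{def:theta} can be replaced by a condition on the individual letters.

\begin{theorem}\label{thm:letters}
Let $V$ be complete, and let $\mathcal A$ be a weakly dense unital $*$-subalgebra of $\B(H)$. Suppose that a linear map $\Lambda:\mathcal A\to\mathcal N$ satisfies $\tr[V(x)\Lambda F]=\tr[W(x)F]$ for all $x$ and $F$. Then $\theta\in\Theta(W,V)$ if and only if
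\begin{equation}\label{eq:letters}
q_0(V(x);\Lambda F)\le q_\theta(W(x);F)\qquad\text{for all }x\in\X,\ F\in\mathcal A .
\end{equation}
If $H'$ is finite-dimensional and no such map exists on $\B(H)$, then $\Theta(W,V)$ is empty.
\end{theorem}

\begin{proof}
Let $\theta\in\Theta(W,V)$. By uniqueness, $\Lambda$ agrees on $\mathcal A$ with the map of Lemma~\ref{lem:estimator}. Letting $(PW,PV)$ tend to $(W(x),V(x))$ in \eqref{eq:moment} gives \eqref{eq:letters}. If $H'$ is finite-dimensional, the same limit in \eqref{eq:unbiased} shows that Lemma~\ref{lem:estimator} provides a map $\Lambda$ as in the statement. This proves the last sentence.

Conversely, assume \eqref{eq:letters} and let $(P,\varphi)$ be a test. The form $q_0$ is linear in the state and $q_\theta$ is concave, so $q_0(PV;\Lambda F)\le q_\theta(PW;F)$. For $F\in\mathcal A$, \eqref{eq:dual} gives
\[
\bigl|\tr[(\varphi P)WF]\bigr|^2=\bigl|\tr[(\varphi P)V\Lambda F]\bigr|^2\le J_0^V(P,\varphi)\,q_\theta(PW;F).
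\]
The outer terms are continuous under bounded strong-$*$ convergence of $F$. By Kaplansky's density theorem, the inequality between them holds on all of $\B(H)$. Hence $J_\theta^W(P,\varphi)\le J_0^V(P,\varphi)$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:letters} together prove the criterion \eqref{eq:intro}.

\begin{remark}\label{rem:incomplete}
Completeness cannot be dropped from Theorem~\ref{thm:main}. Let $W$ be a noiseless bit, and let $V$ output two distinct non-orthogonal pure states. Then $J_0^V(P,\varphi)$ and $J^W_\theta(P,\varphi)$ both equal $\sum_xP(x)|\varphi(x)|^2$. So $\Theta(W,V)=[0,1]$, although $C^{(1)}(W,V)>0$.
\end{remark}

With the two parties exchanged, the criterion identifies the complete receivers that are less noisy than the eavesdropper at every blocklength. Watanabe~\cite{Wat} observed that this property makes the capacity single-letter. We include the short argument.

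\begin{corollary}\label{cor:formula}
Let $\X$ be finite and $H,H'$ finite-dimensional. If $W$ is complete and $\Theta(V,W)\ne\emptyset$, then
\[
\Csem(W,V)=\max_P\bigl(\chi(P;W)-\chi(P;V)\bigr).
\]
\end{corollary}

\begin{proof}
Put $\gamma_n(P)=\chi(P;W^{\otimes n})-\chi(P;V^{\otimes n})$. By the chain rule,
\[
\chi(p;EW^{\otimes n})-\chi(p;EV^{\otimes n})=\gamma_n\Bigl(\sum_mp(m)E_m\Bigr)-\sum_mp(m)\gamma_n(E_m).
\]
The left side is nonnegative by Theorems~\ref{thm:main} and~\ref{thm:coding} applied to $(V,W)$. So $\gamma_n$ is concave. It vanishes at point masses and is therefore nonnegative, which gives $C^{(n)}(W,V)=\max\gamma_n$.

Let $P$ have full support on $\X^n$, and let $\bar P$ be the average of its marginals. Bounding $\gamma_n$ by its tangent plane at $\bar P^{\otimes n}$ gives
\[
\gamma_n(P)\le\sum_{x^n}P(x^n)\sum_{i=1}^n\bigl(D(W(x_i)\|\bar PW)-D(V(x_i)\|\bar PV)\bigr)=n\gamma_1(\bar P).
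\]
By continuity, $C^{(n)}(W,V)\le n\max\gamma_1$.
\end{proof}

\section{Superactivation and Explicit Thresholds}\label{sec:consequences}

\subsection{Product Channels}

\begin{theorem}\label{thm:product}
Let $(W_k,V_k)$, $k=1,\dots,r$, be classical-quantum wiretap channels with every $V_k$ complete. Then
\[
\Csem\Bigl(\bigotimes_kW_k,\bigotimes_kV_k\Bigr)=0
\quad\Longleftrightarrow\quad
\bigcap_k\Theta(W_k,V_k)\neq\emptyset .
\]
If the product has positive capacity, then so has a product of at most two of its factors. In finite dimension, the interval of the product is $\bigcap_k\Theta(W_k,V_k)$.
\end{theorem}

\begin{proof}
A test for one factor becomes a test for the product if the other inputs are fixed, and the quantities $J_\theta$ do not change. So the interval of the product is contained in the intersection. If the intersection is empty, Lemma~\ref{lem:direct} gives positive capacity. Otherwise Lemma~\ref{lem:converse} gives statement (c) of Theorem~\ref{thm:main} for the product, and the capacity is zero as in the proof of that theorem.

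If intervals have empty intersection, then at most two of them already do. This gives the second claim.

In finite dimension, a product of complete channels is complete. Taking tensor products of \eqref{eq:letters} then shows that the intersection is contained in the interval of the product.
\end{proof}

\subsection{Qubit Channels}

Let $\X\subset\mathbb R^3$ consist of the four unit vectors pointing to the vertices of a regular tetrahedron. Let $\sigma$ be the vector of Pauli matrices. For $0<|s|\le1$ define
\[
T_s(x)\coloneqq\tfrac12(\id+s\,x\cdot\sigma).
\]
These channels are complete.

Fix $x$, choose Cartesian coordinates with third axis $x$, and put $\sigma_\pm=(\sigma_1\pm i\sigma_2)/\sqrt2$. Consider the basis
\begin{equation}\label{eq:basis}
\id,\qquad \sigma_3/s-\id,\qquad \sigma_+/s,\qquad \sigma_-/s .
\end{equation}
At any input, the expectations of these operators under $T_s$ do not depend on $s$. So for two channels of this family, $\Lambda$ maps one basis to the other. The basis is orthogonal for $q_\theta(T_s(x);\cdot)$, with squared norms
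\begin{equation}\label{eq:norms}
1,\qquad\frac{1-s^2}{s^2},\qquad\frac{(1+s)^\theta(1-s)^{1-\theta}}{s^2},\qquad\frac{(1-s)^\theta(1+s)^{1-\theta}}{s^2}.
\end{equation}

\begin{corollary}\label{cor:intervals}
Every nonempty closed subinterval of $[0,1]$ equals $\Theta(W,V)$ for a wiretap channel with $16$ input letters, two-qubit outputs and complete $V$. In particular, there is a family of such channels, indexed by $[0,1]$, in which every member has zero capacity and every product of two different members has positive capacity.
\end{corollary}

\begin{proof}
Let $1/2\le s\le1$ and put $\tau(s)=\log_3\bigl(6s^2/(1+s)\bigr)$. This function increases continuously from $0$ to $1$.

For the receiver's channel $T_{1/2}$, the numbers \eqref{eq:norms} are $1$, $3$, $2\cdot3^\theta$ and $2\cdot3^{1-\theta}$. For the eavesdropper's channel $T_s$ and the form $q_0$, they are $1$, $(1-s^2)/s^2$, $(1-s)/s^2$ and $(1+s)/s^2$. The first three inequalities required by \eqref{eq:letters} always hold. The fourth says that $\theta\le\tau(s)$. Replacing $T_{1/2}$ by $T_{-1/2}$ exchanges $\theta$ and $1-\theta$. Hence
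\begin{equation}\label{eq:qubit}
\Theta(T_{1/2},T_s)=[0,\tau(s)],\qquad\Theta(T_{-1/2},T_{s'})=[1-\tau(s'),1].
\end{equation}
By Theorem~\ref{thm:product}, products of these two channels realize every interval. For the last claim, take the channels whose intervals are single points.
\end{proof}

\begin{remark}
Let $\Theta(W,V)=\{\theta\}$ with $0<\theta<1$ and $V$ complete. By \eqref{eq:qubit}, this channel is activated by $(T_{1/2},T_{1/2})$, in which both parties receive the same state. The completely less noisy order is stable under tensor products~\cite{HRS}, so $V$ is not completely less noisy than $W$. Transposing $W$ replaces $\theta$ by $1-\theta$, so the same holds for the transpose of $W$. The vanishing capacity of $(W,V)$ thus follows neither from this order nor from its transposed version.
\end{remark}

Next let the receiver be classical. For $0<c<3$ let
\[
U_c(y|x)\coloneqq\tfrac14(1+c\,x\cdot y),\qquad x,y\in\X .
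\]
This is the symmetric channel on four letters that is correct with probability $(1+c)/4$.

\begin{theorem}\label{thm:unbounded}
We have $\Csem(U_c,T_1)>0$ if and only if $c>1$. For $c>1$,
\[
C^{(n)}(U_c,T_1)=0\qquad\text{whenever}\qquad\Bigl(\frac{2c^2}{3-c}\Bigr)^n\le2 .
\]
Hence, for every $n$, some channel of this family has positive capacity although the first $n$ terms of the multi-letter formula vanish.
\end{theorem}

\begin{proof}
The map $\Lambda$ ignores the off-diagonal entries of $F$, and these entries can only increase $q_\theta$. So it suffices to test \eqref{eq:letters} on functions $f(y)$. For these the right side is $\mathbb E_x|f|^2$, where $\mathbb E_x$ denotes expectation under $U_c(\cdot|x)$.

Fix $x$, use the coordinates above, and put $y_\pm=(y_1\pm iy_2)/\sqrt2$. The mean of $y$ at any input $x'$ is $cx'/3$. Therefore $\Lambda$ maps the functions
\[
1,\qquad 3y_3/c-1,\qquad 3y_+/c,\qquad 3y_-/c
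\]
to the basis \eqref{eq:basis} with $s=1$.

These functions are orthogonal under $\mathbb E_x$, because the second has mean zero and the tetrahedron has threefold symmetry about $x$. The last two have squared norm $(3-c)/c^2$. By \eqref{eq:norms}, the four images have squared $q_0$-norms $1,0,0,2$. So \eqref{eq:letters} holds if and only if $\kappa\coloneqq2c^2/(3-c)\le1$, that is, $c\le1$. This proves the first claim.

Now let $1<\kappa^n\le2$. Let $f$ be a \emph{real} function of $n$ outputs, and put $G=\Lambda^{\otimes n}f$, which is Hermitian. Fix $x^n$ and expand $f$ in the normalized product basis at $x^n$. For $S\subseteq\{1,\dots,n\}$, let $f_S$ be the coefficient of the basis function that has $y_-$ in the positions of $S$ and $1$ elsewhere. If $S\ne\emptyset$, then the complex conjugate of this function is a different basis function, and its coefficient is $\overline{f_S}$. Hence
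\[
\tr[T_1^{\otimes n}(x^n)G^2]=\sum_S\kappa^{|S|}|f_S|^2
\le|f_\emptyset|^2+2\sum_{S\ne\emptyset}|f_S|^2\le\mathbb E_{x^n}f^2 .
\]

Let $P$ have full support on $\X^n$, and let $\delta$ be a real measure of total mass zero. Put $r=PU_c^{\otimes n}$ and $d=\delta U_c^{\otimes n}$. Put $\Delta=\delta T_1^{\otimes n}$, and let $\rho=PT_1^{\otimes n}$ have eigenvalues $\lambda_i$. Averaging the last inequality over $P$ gives
\begin{align*}
\sum_{y^n}\frac{d(y^n)^2}{r(y^n)}
&=\max_f\sum_{y^n}\bigl(2d(y^n)f(y^n)-r(y^n)f(y^n)^2\bigr)\\
&\le\max_{G=G^*}\bigl(2\tr(\Delta G)-\tr(\rho G^2)\bigr)\\
&=\sum_{i,j}\frac{2|\Delta_{ij}|^2}{\lambda_i+\lambda_j}
\le\sum_{i,j}|\Delta_{ij}|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j},
\end{align*}
where the last quotient is $1/\lambda_i$ if $\lambda_i=\lambda_j$.

The two ends of this chain are the negative second derivatives, in direction $\delta$, of the output entropies of the receiver and of the eavesdropper, measured in nats. So the eavesdropper's output entropy minus the receiver's is concave in $P$. By Jensen's inequality, $C^{(n)}(U_c,T_1)=0$.

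The final statement follows because $\kappa$ tends to $1$ as $c$ tends to $1$.
\end{proof}

\subsection{Gaussian Channels}

Let $R$ be the vector of quadratures of finitely many bosonic modes. Let $\rho$ be a centered Gaussian state with two-point matrix $\Gamma_{jk}=\tr(\rho R_jR_k)$, which is Hermitian and positive semidefinite. For a real matrix $K$, the \textbf{Gaussian channel} with parameters $(K,\Gamma)$ maps $x\in\mathbb R^d$ to the state $\rho$ displaced to mean $Kx$.

Let $\Gamma_\theta$ be the weighted geometric mean~\cite{KA} of $\Gamma$ and its complex conjugate $\bar\Gamma$, with $\Gamma_0=\Gamma$ and $\Gamma_1=\bar\Gamma$. This mean is covariant under a change of quadratures. In Williamson's normal form the two matrices commute, and $\Gamma_\theta=\Gamma^{1-\theta}\bar\Gamma^\theta$. The matrix $\Gamma_{1/2}$ is real.

For real $\xi$ put $e_\Gamma(\xi)=\exp(i\xi^TR+\xi^T\Gamma\xi/2)$. Its expectation at input $x$ is $\exp(i\xi^TKx)$. We also have
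\begin{equation}\label{eq:wick}
\tr\bigl[e_\Gamma(\xi)^*\rho^\theta e_\Gamma(\zeta)\rho^{1-\theta}\bigr]=\exp(\xi^T\Gamma_\theta\zeta).
\end{equation}
By the normal form, it suffices to check this for one thermal mode with annihilation operator $a$ and mean photon number $N$. There it is Wick's theorem, with the contractions
\[
\tr(a^*\rho^\theta a\rho^{1-\theta})=N^{1-\theta}(N+1)^\theta,\qquad
\tr(a\rho^\theta a^*\rho^{1-\theta})=(N+1)^{1-\theta}N^\theta .
\]

\begin{lemma}\label{lem:gauss}
A Gaussian channel $V$ with surjective $K$ is complete.
\end{lemma}

\begin{proof}
Take $\mathcal N=\B(H')$, and let $\pi$ be the standard normal distribution. Then $\omega$ is Gaussian with two-point matrix $\Sigma=\Gamma+KK^T>0$, so it has trivial kernel.

For $\varphi(x)=\exp(ik^Tx)$, a Gaussian integral gives
\[
\tr[(\varphi\pi)V\,e_\Sigma(\zeta)]=\exp\bigl(-|k|^2/2-\zeta^TKk\bigr).
\]
By \eqref{eq:wick} applied to $\omega$,
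\[
\tr[\omega^{1/2}e_\Sigma(\xi)\,\omega^{1/2}e_\Sigma(\zeta)]=\exp\bigl(-\xi^T\Sigma_{1/2}\zeta\bigr).
\]
Given $\xi$, choose $k$ with $Kk=\Sigma_{1/2}\xi$. A trace-class operator is determined by its characteristic function, so $A^V(\pi,\varphi)$ is a nonzero multiple of $e_\Sigma(\xi)$. An operator $T$ as in Definition~\ref{def:complete} therefore has vanishing characteristic function, and $T=0$.
\end{proof}

Theorem~\ref{thm:main} thus applies to such an eavesdropper and any receiver, Gaussian or not. For a Gaussian receiver, the interval is given by a finite matrix inequality.

\begin{corollary}
Let $W$ and $V$ be Gaussian channels with parameters $(K,\Gamma)$ and $(K',\Gamma')$, and let $K'$ be surjective. Then $\theta\in\Theta(W,V)$ if and only if there is a real matrix $L$ with
\[
K=LK'\qquad\text{and}\qquad L\Gamma'L^T\le\Gamma_\theta .
\]
\end{corollary}

\begin{proof}
If $K'x=0$ and $Kx\neq0$, then the uniform distribution on $\{0,x\}$ with $\varphi=\pm1$ is a test that excludes every $\theta$. Otherwise $K=LK'$ for a unique $L$.

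We apply Theorem~\ref{thm:letters} to the span of the Weyl operators, with $\Lambda e_\Gamma(\xi)=e_{\Gamma'}(L^T\xi)$. This map commutes with shifts of the input, so it is enough to check \eqref{eq:letters} at $x=0$. By \eqref{eq:wick}, the condition says that
\[
\exp(\xi^T\Gamma_\theta\zeta)-\exp(\xi^TL\Gamma'L^T\zeta)
\]
is a positive semidefinite kernel. Its mixed derivatives at the origin give the matrix inequality. Conversely, the matrix inequality passes to tensor powers, so each term of the power series of this kernel is positive semidefinite.
\end{proof}

An average energy constraint with a positive budget does not change whether the capacity is positive. By continuity, the measures $E_\pm$ in Lemma~\ref{lem:direct} can be given finite support. The sender then meets the constraint by transmitting $x=0$ in a fixed fraction of the channel uses.

\section{Further Perspectives}

For an incomplete eavesdropper, unbiased estimators are not unique, and her best estimator on a block need not be built from single-letter estimators. Lemma~\ref{lem:direct} still gives a sufficient condition for positive capacity, but we do not have a matching converse. In particular, our criterion does not decide the binary-input examples of~\cite{TBR}.

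A second question concerns quantum channels with entangled inputs. Lemma~\ref{lem:converse} uses that every encoder is a mixture of product inputs. It would be interesting to know for which channels the values $0<\theta<1$ still force zero capacity when the sender can entangle the channel uses.

Finally, the rates obtained from Lemma~\ref{lem:direct} are very small near the threshold. Theorem~\ref{thm:unbounded} shows that long blocks can be unavoidable there, but it leaves open how fast the capacity tends to zero.

\appendix
\section{Technical Lemma}

We need the lower bound of Chernoff~\cite{Che} for measures that are not normalized. The usual change of measure proves it.

\begin{lemma}\label{lem:chernoff}
Let $(u_k)$ and $(w_k)$ be summable families of positive numbers on the same nonempty countable index set. Put $a=\min_{0\le\theta\le1}\sum_ku_k^{1-\theta}w_k^\theta$. Then
\[
\sum_{k_1,\dots,k_N}\min\Bigl(\prod_{i=1}^Nu_{k_i},\prod_{i=1}^Nw_{k_i}\Bigr)\ge a^N2^{-o(N)} .
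\]
\end{lemma}

\begin{proof}
The series defining $a$ converges uniformly in $\theta$, and discarding indices decreases the left side. So we may assume that the index set is finite.

Let $\theta$ attain the minimum. Put $p_k=u_k^{1-\theta}w_k^\theta/a$ and $Z_k=\log(w_k/u_k)$. Let $S$ be the sum of $N$ independent copies of $Z$ under $p$. The left side equals
\[
a^N\,\mathbb E\,2^{\min(-\theta S,\,(1-\theta)S)} .
\]
By optimality of $\theta$, we have $\mathbb EZ=0$ if $0<\theta<1$, $\mathbb EZ\ge0$ if $\theta=0$, and $\mathbb EZ\le0$ if $\theta=1$. In each case, Chebyshev's inequality shows that the exponent is at least $-O(\sqrt N)$ with probability at least $1/2$.
\end{proof}

\end{document}
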